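# Characterizing Quantitative Relative Judgment Aggregation: From Consistency to Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantitative relative judgment aggregation (QRJA) rates candidates by minimizing a sum of losses over judgments of the form "$a$ is better than $b$ by $y$ units." Its existing axiomatic justifications assume that a loss is being minimized. We derive loss minimization from conditions on the input and output of a rule, assuming neither convexity nor uniqueness of the outcome. Call a rule consistent if it is faithful, neutral, continuous, invariant under handicaps, and satisfies Young's reinforcement axiom. We prove that QRJA with an arbitrary continuous, strictly increasing loss is characterized by consistency, a range condition, and the ability to break ties consistently. We also prove that, for any number of candidates, the consistent rules that do not depend on the unit of measurement are exactly the $\ell_p$ QRJA rules with $0<p<\infty$. This includes the NP-hard range $p<1$ and needs no assumption on tie-breaking.

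## 1 Introduction

A voting rule can be defended by naming an objective that it optimizes, or by showing that it is the only rule that behaves in a certain way. Classical theorems connect the two defenses through *reinforcement*: if two electorates agree on some outcomes, then their union chooses exactly those outcomes. With symmetry and a few further conditions, reinforcement characterizes scoring rules (Smith, 1973; Young, 1975) and Kemeny's rule (Young and Levenglick, 1978). These theorems explain why the same rules arise in social choice and in maximum likelihood estimation.

We look for such a theorem when judgments are numerical. Conitzer et al. (2015, 2016) studied the aggregation of judgments about how much better one candidate is than another. Xu et al. (2024) observed that races produce such judgments, and defined QRJA, which chooses ratings $x$ minimizing $\sum_i w_i f(|x_{a_i}-x_{b_i}-y_i|)$. For $f(t)=t^p$, they proved that QRJA is solvable in almost-linear time when $p\ge1$ and is NP-hard when $p<1$.

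Why should judgments be aggregated in this way? The axioms of Conitzer et al. (2016) select a rule from a family of distance-minimizing rules. Those of Xu et al. (2024, Appendix D) are closure properties of a family of loss functions. Both take loss minimization for granted.

The main obstacle to deriving it is nonconvexity. A convex rule is determined by a first-order condition, which a separation argument can recover. A nonconvex rule jumps between distant outcomes, and one must show that a single function governs all of these jumps.

**Our Contributions.** **(1)** We characterize QRJA with arbitrary continuous, strictly increasing losses (Theorem 1). The proof shows that a rule is either convex, or has so many ties that it can be made to choose among any three outcomes from a dense set. This theorem assumes an unlimited supply of candidates, and that the axioms extend to judgments used only to break ties. **(2)** We characterize $\ell_p$ QRJA for all $0<p<\infty$ without either assumption (Theorem 2). **(3)** It follows that the complexity results of Xu et al. cover every consistent, scale-invariant rule, and that every such rule is a maximum likelihood estimator.

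## 2 Motivating Examples

**Example 1.** Suppose we estimate Alice's lead over Bob by discarding the lowest and highest quarters of her margins and averaging the rest. A season with margins $0,1,9,10$ gives $5$. So does a season with margins $4,5,5,20$. The two seasons together give $5.75$. Reinforcement excludes this behavior.

**Example 2.** Alice beats Bob by 1 minute, Bob beats Charlie by 1 minute, and a third record has Alice beating Charlie by 62 minutes. The $\ell_2$ rule reports margins of $21$, $21$ and $42$. The $\ell_{1/2}$ rule returns three outcomes, each of which trusts two records and discards the third. Axioms that demand a unique outcome, or a convex set of outcomes, exclude this second answer from the start.

**Example 3.** Suppose that in Example 2 we also know that Alice beat Charlie by 3 minutes in training. We may not want training to count against official results, but we can use it to choose among the three tied outcomes. Theorem 1 asks that such tie-breaking obey the same axioms as the rule itself.

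## 3 Problem Formulation

Let $N$ be a finite or countably infinite set of at least two candidates. An *outcome* is a vector $x\in\mathbb R^N$.

**Definition 1 (Profiles and rules).** A *judgment* is a triple $(a,b,y)$ with $a\ne b$ in $N$ and $y\in\mathbb R$. We identify it with $(b,a,-y)$. A *profile* is a finite formal sum $P=\sum_i w_i(a_i,b_i,y_i)$ with real weights $w_i\ge0$. A *rule* assigns a nonempty set $F(P)$ of outcomes to every profile.

**Definition 2 (QRJA).** A *loss* is a continuous, strictly increasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. The rule $\mathrm Q_f$ returns all minimizers of
$$L_P(x)=\sum_i w_i f(|x_{a_i}-x_{b_i}-y_i|).$$
For $f(t)=t^p$, this is *$\ell_p$ QRJA*.

**Definition 3 (Consistency).** A rule is *consistent* if it satisfies the following axioms.

- *Faithfulness.* The single judgment $(a,b,y)$ yields $\{x:x_a-x_b=y\}$.
- *Neutrality.* Renaming the candidates in $P$ renames them in $F(P)$.
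- *Handicap invariance.* For $v\in\mathbb R^N$, replacing each $(a,b,y)$ by $(a,b,y+v_a-v_b)$ translates $F(P)$ by $v$.
- *Reinforcement.* If $F(P)\cap F(Q)\neq\emptyset$, then $F(P+Q)=F(P)\cap F(Q)$.
- *Continuity.* If $P^k\to P$, $x^k\in F(P^k)$ and $x^k\to x$ coordinatewise, then $x\in F(P)$. Here $P^k\to P$ means that the finite list of pairs $(a_i,b_i)$ is fixed and the weights and values converge.

A rule is *scale invariant* if multiplying all values $y_i$ by $\lambda>0$ multiplies $F(P)$ by $\lambda$.

Every $\mathrm Q_f$ is consistent (Appendix A.1). We record some properties of an arbitrary consistent rule $F$.

By handicap invariance, $F(P)$ leaves the ratings of unjudged candidates free and is invariant under adding a constant. We therefore work in $\mathbb R^A$, where $A$ is any finite set containing the judged candidates, and identify outcomes that differ by a constant. Multiplying all weights by $\lambda>0$ does not change $F(P)$. This follows from reinforcement for rational $\lambda$, and then from continuity.

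**The pair rule.** We write a profile on one pair $(a,b)$ as a measure $\nu=\sum_iw_i\delta_{y_i}$, and put $|\nu|=\sum_i w_i$ and $h[\nu]=\sum_iw_ih(y_i)$. By handicap invariance, its outcome set has the form $\{x:x_a-x_b\in M(\nu)\}$. By neutrality, $M$ does not depend on the pair. It commutes with translations and reflections of $\mathbb R$, and with all affine bijections if $F$ is scale invariant. We say that $F$

- is *internal* if $M(\nu)$ lies in the convex hull of the support of $\nu$ whenever $\nu\neq0$;
- is *locally bounded* if, for every finite $Y$, the sets $M(\nu)$ with $\nu\ne0$ supported on $Y$ have a common bound;
- *compromises* if $0\in M(\delta_{-y}+\delta_y)$ for all $y$.

For $x\in\mathbb R^A$, let $U_x$ be the sum of the judgments $(a,b,x_a-x_b)$ over all pairs in $A$. Then $F(U_x)=\{x\}$.

**Lemma 1.** *If $F$ and $F'$ are consistent and $F(P)\subseteq F'(P)$ for all $P$, then $F=F'$.*

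**Proof of Lemma 1:** If $x\in F'(P)$, then $F'(P+\varepsilon U_x)=\{x\}$ for all $\varepsilon>0$. Hence $x\in F(P+\varepsilon U_x)$. Let $\varepsilon\to0$. ∎

The convex case is the easy case of both theorems. We prove it in Appendix A.2.

**Proposition 1.** *A consistent, locally bounded rule that compromises is $\mathrm Q_f$ for a convex loss $f$. If it is also scale invariant, it is $\ell_p$ QRJA for some $p\ge1$.*

## 4 Characterization of QRJA

A *list* $\mathbf G=(G_1,\dots,G_r)$ is a finite sequence of profiles, called tiers. Each tier serves only to break the ties left by the earlier ones.

**Definition 4 (Tie-breaking extension).** A *tie-breaking extension* of $F$ assigns a nonempty outcome set $F(\mathbf G)$ to every list, agrees with $F$ on lists of length one, and satisfies the following conditions.

- **(T1)** $F(\mathbf G,P)\subseteq F(\mathbf G)$, and inserting an empty tier changes nothing.
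- **(T2)** Neutrality, handicap invariance and reinforcement hold, where lists are added tier by tier.
- **(T3)** For fixed $\mathbf G$, the map $P\mapsto F(\mathbf G,P)$ satisfies continuity. If $P$ is the single judgment $(a,b,y)$, it returns the outcomes in $F(\mathbf G)$ that minimize $|x_a-x_b-y|$.

**Theorem 1.** *Let $N$ be infinite. A rule is $\mathrm Q_f$ for some loss $f$ if and only if it is consistent, is internal, and has a tie-breaking extension.*

**Proof of Theorem 1:** Necessity is proved in Appendix A.1. For sufficiency, Proposition 1 applies if $F$ compromises. We assume for the rest of this section that it does not.

Section 4.1 constructs a dense subgroup $D\subseteq\mathbb R$. Section 4.2 defines a relation $x\succeq_Pz$ for $z\in x+D^A$, which holds whenever $x\in F(P)$. Lemma 4 gives a loss $f$ for which this relation is equivalent to $L_P(x)\le L_P(z)$. Thus every $x\in F(P)$ minimizes $L_P$ on the dense set $x+D^A$, and hence everywhere. By Lemma 1, $F=\mathrm Q_f$. ∎

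### 4.1 Building Menus from Ties

A list $\mathbf G$ *defines* $X\subseteq\mathbb R^A$ if $X$ is the projection of $F(\mathbf G)$ to $A$. The candidates outside $A$ that it judges are *auxiliary*. For a profile $P$ on $A$, let $F_X(P)$ be the projection of $F(\mathbf G,P)$. By (T1), we have $F_X(P)\subseteq F_X(0)=X$ and $F_{\mathbb R^A}=F$.

**Lemma 2.** *$F_X$ does not depend on the list defining $X$. If $F_X(P)\cap F_{X'}(Q)\ne\emptyset$, then some list defines $X\cap X'$, and*
$$F_{X\cap X'}(P+Q)=F_X(P)\cap F_{X'}(Q).$$

**Proof of Lemma 2:** Let $\mathbf G,\mathbf G'$ define $X,X'$. Pad them to the same length and rename their auxiliary candidates to be disjoint. Since unjudged ratings are free, $F(\mathbf G,P)\cap F(\mathbf G',Q)$ projects onto the intersection of the two projections. When nonempty, it equals $F(\mathbf G+\mathbf G',P+Q)$.

Taking $P=Q=0$ shows that $\mathbf G+\mathbf G'$ defines $X\cap X'$. If $X=X'$, taking the last tiers to be $P,0$ and then $0,P$ shows that $F(\mathbf G,P)$ and $F(\mathbf G',P)$ have the same projection. The formula follows. ∎

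Call $X$ a *menu* if it is defined by a list $\mathbf G$ such that the rating differences among $A$ and the auxiliary candidates are bounded on $F(\mathbf G)$. Call $S\subseteq\mathbb R$ a menu if $\{x\in\mathbb R^{\{a,b\}}:x_a-x_b\in S\}$ is one. We have three ways to make menus.

1. Each $M(\nu)$ with $\nu\ne0$ is a compact menu. Translates and reflections of menus are menus.
2. Consider a solvable, connected system of constraints $x_a-x_b\in S_{ab}$, where each $S_{ab}$ is a menu. By the construction in Lemma 2, its solution set is a menu, and so are its projections. In particular, sums $S+S'$ and nonempty intersections $S\cap S'$ are menus.
3. A *gap* of $S$ is an interval $(u,v)$ that is disjoint from $S$ and has $u,v\in S$. If $S$ is a menu, then so is $\{u,v\}$: append a judgment with value $(u+v)/2$ and use (T3).

Let $D=\{d\in\mathbb R:\{0,d\}\text{ is a menu}\}$. This set is symmetric and contains the length of every gap of every menu.

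**Lemma 3.** *$D$ is a dense subgroup of $\mathbb R$. Any nonempty set of at most three outcomes in one coset of $D^A$ is a menu.*

**Proof of Lemma 3:** Since $F$ does not compromise, some $M(\delta_{-y}+\delta_y)$ is compact, symmetric, and misses $0$. It has a gap, so $D$ contains some $d>0$.

*Step 1: $D$ is not contained in any $\gamma\mathbb Z$.* Suppose that it is. Then each $S=M(\nu)$ with $\nu\neq 0$ is a finite union of points and nondegenerate closed intervals. For small $\varepsilon>0$, the menu $S\cap(S+\varepsilon)$ consists of these intervals, each shortened by $\varepsilon$. If there are at least two, we get a gap whose length varies with $\varepsilon$, which is impossible. If there is exactly one, further intersections give the menu $[0,\ell]$ for all small $\ell$. Then $[0,\ell]+\{0,d\}$ has a gap of length $d-\ell$, which is again impossible. Hence every such $M(\nu)$ is finite and lies in one coset of $\gamma\mathbb Z$.

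We claim that this property passes from $\gamma$ to $2\gamma$. If $\nu\ne0$ is symmetric about $0$, then $M(\nu)$ lies in $\gamma\mathbb Z$ or in $\gamma/2+\gamma\mathbb Z$. On the segment from $\delta_0$ to $\nu$, both alternatives define closed sets, by continuity and internality. So the first alternative holds throughout.

Now let $\nu\neq0$ be arbitrary and let $s,t\in M(\nu)$. Adding to $\nu$ its reflection about $(s+t)/2$ gives a symmetric measure that still chooses $s$ and $t$. Therefore $(t-s)/2\in\gamma\mathbb Z$, which proves the claim. Iterating, every $M(\nu)$ with $\nu\ne0$ is a singleton, a contradiction.

*Step 2: $D$ is a group.* Let $d>d'>0$ lie in $D$. The menu $\{0,d\}+\{0,d'\}$ has a gap of length $d-d'$, so $d-d'\in D$. Normalize $x_o=0$ and consider the system
$$x_a-x_o,\ x_c-x_b\in\{0,d\},\qquad x_b-x_o,\ x_c-x_a\in\{0,d'\},\qquad x_a-x_b\in\{0,d-d'\}.$$
Its solutions are $(x_a,x_b,x_c)=(0,0,0)$ and $(d,d',d+d')$. Hence $d+d'\in D$. By Step 1, every positive $d\in D$ has a positive companion $d'\ne d$ in $D$, so $2d=((d+d')+d)-d'\in D$. Thus $D$ is a group. It is not cyclic, so it is dense.

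*Step 3: three outcomes.* For $0<u<v$ in $D$,
$$\{0,u,v\}=(\{0,u\}+\{0,v\})\cap(\{0,u\}+\{0,v-u\})$$
is a menu. Let $x^1,x^2,x^3$ lie in one coset of $D^A$, with entries bounded by $B$ in absolute value. Add a candidate $s$, and choose $x^1_s,x^2_s,x^3_s\in D$ more than $4B$ apart. For every pair in $A\cup\{s\}$, require $x_a-x_b\in\{x^j_a-x^j_b:j=1,2,3\}$. If $x_s-x_a$ and $x_s-x_b$ used different indices $j$, we would have $|x_a-x_b|>2B$. So the solutions are exactly $x^1,x^2,x^3$. ∎

### 4.2 From Menus to a Loss

For $z\in x+D^A$, write $x\succeq_Pz$ if $x\in F_{\{x,z\}}(P)$. By Lemma 2,
$$F_{X'}(P)=F_X(P)\cap X'\quad\text{whenever } X'\subseteq X\text{ and the right side is nonempty.}\tag{1}$$
In particular, $x\in F(P)$ implies $x\succeq_Pz$.

The relation is complete on each coset. It is also transitive. Indeed, suppose $x\succeq_Px'\succeq_Px''$. By (1), if $F_{\{x,x',x''\}}(P)$ contains $x''$ then it contains $x'$, and if it contains $x'$ then it contains $x$. So it contains $x$, and $x\succeq_Px''$.

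**Lemma 4.** *There is a loss $f$ such that $x\succeq_Pz$ if and only if $L_P(x)\le L_P(z)$.*

**Proof of Lemma 4:** Call $(P,x,z)$ a *comparison*. Its *verdict* is one of $\succ,\sim,\prec$. The rule $F_{\{x,z\}}$ satisfies reinforcement by Lemma 2. It satisfies continuity because the auxiliary ratings are bounded. Thus rescaling the weights, or adding a profile with verdict $\sim$, does not change a verdict.

The *type* of a judgment $(a,b,y)$ is its pair of residuals $(r,r')=(x_a-x_b-y,\ z_a-z_b-y)$. By (T3) and reinforcement, the verdict is $\sim$ if $r=r'$ for every judgment. Enlarging $A$ does not change a verdict. This follows from the preceding sentence if $x$ and $z$ coincide on $A$, and from projecting the menu otherwise.

*Step 1: cycles are ties.* Suppose the judgments concern disjoint pairs $(a_i,b_i)$. By handicap invariance, assume $y_i=0$ and $x_{b_i}=0$. Shifting $z$ on each pair preserves its residuals, so by transitivity we may also assume $z_{b_i}=0$. Hence the verdict depends only on the weights and types.

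Suppose further that the weights are equal and the types are $(r_1,r_2),\dots,(r_k,r_1)$. A cyclic renaming $\tau$ of the pairs fixes $P$ and maps $x$ to $z$. If $x\succ_P\tau x$, then $x\succ_P\tau x\succ_P\dots\succ_P\tau^kx=x$, which is impossible. The opposite verdict is impossible for the same reason, so the verdict is $\sim$.

*Step 2: the verdict depends only on $\sigma=\sum_iw_i(\delta_{r_i'}-\delta_{r_i})$.* Given a judgment $J$ in $P$, place judgments $J'$ and $J''$ of the same weight on two new pairs. Give $J'$ the reversed type and $J''$ the same type as $J$. Both $J+J'$ and $J'+J''$ are ties, so replacing $J$ by $J''$ preserves the verdict. Hence the verdict depends only on the weighted collection $\pi$ of types, which we view as a weighted directed graph on $\mathbb R$.

Adding a circulation to $\pi$ preserves the verdict, since a circulation is a sum of cycles. Suppose $\pi$ and $\pi'$ have the same $\sigma$, and let $\bar\pi'$ be the reversal of $\pi'$. Then $\pi+\bar\pi'$ and $\pi'+\bar\pi'$ are circulations. So both $\pi$ and $\pi'$ have the verdict of $\pi+\bar\pi'+\pi'$.

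*Step 3: a linear functional.* Let $V$ be the span of the measures $\delta_{r'}-\delta_r$ with $r'-r\in D$. Let $V_+$ be the set of $\sigma\in V$ with verdict $\succ$ or $\sim$. This is a convex cone with $V_+\cup-V_+=V$, and by continuity it meets every line in a closed set.

Fix $d_0\in D\setminus\{0\}$ and put $\sigma_0=\delta_{d_0}-\delta_0$. By (T3), $-\sigma_0\notin V_+$. Hence $\pm\varepsilon\sigma-\sigma_0\notin V_+$ for small $\varepsilon$, and
$$\Lambda(\sigma)=\sup\{\lambda:\sigma-\lambda\sigma_0\in V_+\}$$
is finite. By closedness, $\sigma-\Lambda(\sigma)\sigma_0$ lies in the subspace $V_+\cap-V_+$, which does not contain $\sigma_0$. So $\Lambda$ is linear and its sign is the verdict.

For $d\in D$, put $\Delta_d(r)=\Lambda(\delta_{r+d}-\delta_r)$. The sets $\{\Delta_d\ge\lambda\}$ and $\{\Delta_d\le\lambda\}$ are closed, since changing $r$ only changes the value of one judgment. Thus $\Delta_d$ is continuous.

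*Step 4: the loss.* For $r\in D$, put $f(r)=\Lambda(\delta_r-\delta_0)$. By (T3), $f$ is even and strictly increasing in $|r|$. On $D$ we have $f(r+d)-f(r)=\Delta_d(r)$. So a jump of $f$ at any real $y\ne0$ recurs, with the same size, at every point of $y+D$. A monotone function cannot have infinitely many equal jumps in $[1,2]$. Hence $f$ extends continuously to $\mathbb R\setminus\{0\}$, and the same identity gives continuity at $0$.

By density, $\Delta_d(r)=f(r+d)-f(r)$ for all real $r$. Therefore $\Lambda(\sigma)=L_P(z)-L_P(x)$. ∎

## 5 Characterization of $\ell_p$ QRJA

We now drop internality and tie-breaking, and allow any number of candidates.

**Theorem 2.** *Let $|N|\ge2$. A rule is consistent and scale invariant if and only if it is $\ell_p$ QRJA for some $p\in(0,\infty)$.*

**Proof of Theorem 2:** The $\ell_p$ rules are consistent and scale invariant. Let $F$ be any rule with these properties. We first note the following fact.

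> **(B)** If $P^k\to P$ are profiles on $A$, every pair in $A$ has positive weight in $P$, and $x^k\in F(P^k)$, then $x^k$ is bounded modulo constants.

Otherwise, divide $x^k$ and all values in $P^k$ by $\max_{a,b\in A}|x^k_a-x^k_b|$ and pass to a subsequence. In the limit, a profile that judges every pair with value $0$ chooses a nonconstant outcome, which is impossible.

By (B), $F$ is locally bounded. If it compromises, Proposition 1 applies. We assume for the rest of this section that it does not. Lemma 9 produces an exponent $p\in(0,1)$ from the pair rule, and Lemma 10 shows that every chosen outcome minimizes the $\ell_p$ loss. Lemma 1 completes the proof. ∎

Thus every consistent, scale-invariant rule is the maximum likelihood estimator for independent errors with densities proportional to $\exp(-w_i|t|^p)$. For infinite $N$, one profile also determines its complexity. If the rule accepts the margin $1$ when given the margins $0$ and $2$ with equal weights, then $p\ge1$ and the almost-linear time algorithm of Xu et al. (2024) applies. Otherwise $p<1$, and by their hardness theorem the rule is NP-hard to compute.

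### 5.1 Rules That Do Not Compromise

By affine invariance, $M(\delta_s+\delta_t)$ never contains the midpoint when $s\ne t$. By continuity, we can fix $\eta\in(0,1]$ such that
$$0\notin M(\nu^*),\qquad\text{where }\nu^*=\delta_{-1}+\delta_1+\eta\delta_0.\tag{2}$$

**Lemma 5.** *$M(\delta_s+\delta_t)=\{s,t\}$ for all $s,t$.*

**Proof of Lemma 5:** By symmetry, it suffices to exclude any $t\in M(\delta_{-1}+\delta_1)$ with $t\ne0,\pm1$. Given such a $t$, put $\rho=(1-t)/(1+t)$, so that $\rho\notin\{0,1,-1\}$. By affine invariance, $0\in M(\delta_{-c}+\delta_{\rho c})$ and $0\in M(\delta_{-c}+\delta_{c/\rho})$ for all real $c$. Define
$$y_1=\frac{\rho+1}{\rho-1},\quad y_2=\frac{2\rho}{\rho-1},\quad y_3=\frac{\rho(\rho+1)}{\rho-1},\quad y_4=\frac{\rho^2+1}{\rho(\rho-1)},\quad y_5=y_1.$$
Then $y_{i+1}=\rho(y_i-1)$ for $i=1,2,4$, and $y_4=(y_3-1)/\rho$. So each $\nu_i=\delta_{1-y_i}+\delta_{y_{i+1}}$ chooses $0$, and $M(\sum_i\nu_i)=\bigcap_iM(\nu_i)$. The sum is symmetric about $1/2$, so it also chooses $1$. Hence $1\in M(\nu_1)$. But $1$ is the midpoint of the two distinct atoms of $\nu_1$, a contradiction. ∎

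For a pair $e=(a,b)$, write $x_e=x_a-x_b$. A *signed profile* may have negative weights.

**Lemma 6.** *For distinct outcomes $x,z\in\mathbb R^A$, there is a linear functional $g$ on signed profiles on $A$ such that $g(P)\ge0$ if $x\in F(P)$ and $g(P)\le0$ if $z\in F(P)$. Moreover, $g(U_x)=1$ and $|g(J)|\le1$ for every judgment $J$.*

**Proof of Lemma 6:** The set $C=\{P-Q:x\in F(P),\ z\in F(Q)\}$ is a convex cone. It does not contain $-U_x$, because $x\in F(P)$ implies $F(P+U_x)=\{x\}$. For a judgment $J$ on $e$, Lemma 5 shows that $C$ contains $U_x+J$ and also
$$U_x-J=\big(U_x+(e,z_e)\big)-\big((e,z_e)+J\big).$$
Hence $q(R)=\inf\{\lambda\in\mathbb R:\lambda U_x-R\in C\}$ is finite and sublinear, with $q(\pm U_x)=\pm1$. By the Hahn–Banach theorem there is a linear $g\le q$. It is nonnegative on $C$, which gives all the claims. ∎

### 5.2 Two Candidates When $p<1$

Apply Lemma 6 to one pair and the margins $0$ and $1$. We obtain a function $h$ with $|h|\le1$ and $h(0)=1$ such that
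$$0\in M(\nu)\Rightarrow h[\nu]\ge0,\qquad 1\in M(\nu)\Rightarrow h[\nu]\le0.\tag{3}$$
Taking $\nu=\delta_0+\delta_1$ gives $h(1)=-1$. The function $-h(1-y)$ has the same properties, so by averaging we may assume $h(1-y)=-h(y)$. For $s\ne t$, put
$$g_{s,t}(y)=h\Big(\frac{y-s}{t-s}\Big)=-g_{t,s}(y).$$
Then $s\in M(\nu)$ implies $g_{s,t}[\nu]\ge0$ for every $t\ne s$.

The next lemma replaces the tie-breaking extension. It shows that a small perturbation of a tie cannot move the tied outcomes at all.

**Lemma 7.** *If $|\mu|<\varepsilon:=\eta/5$, then $M(\delta_0+\delta_1+\mu)\subseteq\{0,1\}$. The function $h$ is continuous, and $|h(y)|<1$ for $y\neq0,1$. Every function satisfying (3) is a nonnegative multiple of $h$.*

**Proof of Lemma 7:** Suppose that $r\in M(\delta_0+\delta_1+\mu)$ with $r\ne0,1$. Comparing $r$ with $r+1/c$ and using $|h|\le1$ gives
$$h(-rc)+h((1-r)c)\ge-\varepsilon\quad\text{for all real }c,$$
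where the case $c=0$ is trivial. Put $\alpha=g_{0,r}$ and $\beta=g_{0,1-r}$. The inequality says that $\alpha(y)+\beta(-y)\ge-\varepsilon$ for all $y$. By the antisymmetry of $h$,
$$\alpha(y)+\beta(1-y)=-\alpha(r-y)-\beta(y-r)\le\varepsilon.$$
So $\phi=\alpha+\beta$ satisfies $\phi(y)+\phi(-y)\ge-2\varepsilon$ and $\phi(y)+\phi(1-y)\le2\varepsilon$. Since $\phi(0)=2$, for every $u$ we get
$$\phi(1)\le2\varepsilon-2,\qquad \phi(1+u)+\phi(1-u)\le4\varepsilon-\phi(-u)-\phi(u)\le6\varepsilon.$$
Take $t\in M(\nu^*)$, which is nonzero by (2). The map $y\mapsto1-y/t$ shows that $\nu=\delta_{1+1/t}+\delta_{1-1/t}+\eta\delta_1$ chooses $0$. Therefore
$$0\le\phi[\nu]\le6\varepsilon+\eta(2\varepsilon-2)\le8\varepsilon-2\eta<0.$$
This contradiction proves the first claim.

For $|\mu|<\varepsilon$, it follows that $\delta_0+\delta_1+\mu$ chooses both $0$ and $1$ exactly when $h[\mu]=0$. One direction is (3). For the other, add a vanishing multiple of $\delta_0$ or of $\delta_1$ and use continuity. In particular, both are chosen for
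$$\mu_y=\tfrac\varepsilon5\big(\delta_y+\delta_0+(1+h(y))\delta_1\big).$$
The remaining claims follow from these ties.

- If $y_k\to y$ and $h(y_k)\to c$, then the limit of $\mu_{y_k}$ also gives a tie, so $h(y)=c$. As $h$ is bounded, it is continuous.
- If $h(y)=-1$, then $\mu_y$ is a multiple of $\delta_0+\delta_y$. Reinforcement gives $1\in\{0,1\}\cap\{0,y\}$, so $y=1$. By antisymmetry, $h(y)=1$ only for $y=0$.
- If $h'$ satisfies (3), then $h'(0)\ge0$, $h'(1)=-h'(0)$ and $h'[\mu_y]=0$. So $h'=h'(0)h$. ∎

**Lemma 8.** *For $\nu\ne0$, the set $M(\nu)$ is contained in the support of $\nu$.*

**Proof of Lemma 8:** Suppose that $0\in M(\nu)$, where $\nu=\sum_iw_i\delta_{y_i}\neq 0$ and all $a_i=|y_i|$ are positive. Comparing $0$ with $\pm1/c$ gives
$$\sum_iw_i\big(h(ca_i)+h(-ca_i)\big)\ge0\quad\text{for all }c>0.$$
Let $H(u)=\int_u^{u+1}h$. Then $H(0)=0$ and $H'(u)=-h(u)-h(-u)$. Thus $K(c)=\sum_i(w_i/a_i)H(ca_i)$ is nonincreasing for $c\ge0$, with $K(0)=0$ and $K'(0)<0$. So $K(c)\le K(1)<0$ for $c\ge1$.

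Consider the logarithmic averages $\frac1{\log T}\int_1^T(\cdot)\,\frac{dc}c$. Choose a sequence $T\to\infty$ along which the averages of $h(c)$ converge, say to $\theta$. For fixed $a>0$, substitution shows that the averages of $h(ac+b)$ have the same limit, uniformly for $b\in[0,1]$. Averaging $K$ therefore gives $\theta<0$. The averages of $h(cy)$ tend to $\theta$ for $y>0$. They tend to $-\theta$ for $y<0$, since $h(cy)=-h(1-cy)$.

Now let $s\in M(\mu)$ for an arbitrary $\mu$. Averaging the inequalities $g_{s,s\pm1/c}[\mu]\ge0$ gives
$$\mu(\{s\})\ge|\theta|\cdot\big|\mu((s,\infty))-\mu((-\infty,s))\big|.\tag{4}$$
Fix an integer $k>1/(\eta|\theta|)$. For $0<\gamma<1/k$, take
$$\mu=\frac1k\sum_{j=1}^k(\delta_{-1+j\gamma}+\delta_{1+j\gamma}+\eta\delta_{j\gamma}).$$
If $s\notin[\gamma,k\gamma]$, the left side of (4) is at most $1/k$ and the right side is at least $|\theta|\eta$. Hence $M(\mu)\subseteq[\gamma,k\gamma]$. Letting $\gamma\to0$ gives $0\in M(\nu^*)$, contrary to (2). ∎

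The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) concerns closed subsets of a simplex, one for each vertex. It states that they have a common point if each face is covered by the sets of its own vertices. Apply it to the simplex of weights on a finite set $Y\neq\emptyset$, and to the sets of weights that choose each $y\in Y$. By Lemma 8, we obtain a measure $T_Y$ with support $Y$ and $M(T_Y)=Y$.

**Lemma 9.** *There is $p\in(0,1)$ such that $h(y)=|y-1|^p-|y|^p$.*

**Proof of Lemma 9:** *Step 1: three points.* Fix distinct $r,s,t$, and put $\Gamma=(g_{r,s},g_{s,t},g_{t,r})$ and $T=T_{\{r,s,t\}}$. Then $\Gamma[T]=0$. Let $\mu$ be a finitely supported signed measure whose negative weights lie in $\{r,s,t\}$. By Lemma 8 and continuity, $T+\lambda\mu$ chooses one of $r,s,t$ for small $\lambda>0$. So the entries of $\Gamma[\mu]$ are neither all positive nor all negative.

By Lemma 7, the vectors $\Gamma(r)$ and $\Gamma(s)$ are independent, so they span a plane $\Pi$. If some $\Gamma(y)$ lay outside $\Pi$, then $\Pi+\mathbb R_{\ge0}\Gamma(y)$ would contain $(1,1,1)$ or its negative. Hence all $\Gamma(y)$ lie in $\Pi$.

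Since $\Pi$ misses the open positive orthant, it has a nonnegative normal. No two of the three functions are proportional, because $|g_{r,s}|$ attains its maximum exactly at $r$ and $s$, and likewise for the others. So $g_{r,s},g_{s,t},g_{t,r}$ satisfy a linear relation with positive coefficients, unique up to scale.

*Step 2: four points.* For distinct $r,s,t,u$, the functions $g_{r,s},g_{r,t},g_{r,u}$ are independent. Indeed, all three equal $1$ at $r$, so the coefficients of any relation sum to zero. One of them, say $g_{r,u}$, would then be a convex combination of the other two. This fails at $u$, where it equals $-1$ and the others exceed $-1$.

*Step 3: a common normalization.* Put $\Phi_0=0$ and $\Phi_1=g_{0,1}$. For $t\ne0,1$, Step 1 gives a positive multiple $\Phi_t$ of $g_{0,t}$ such that $\Phi_t-\Phi_1$ is a positive multiple of $g_{1,t}$. For distinct $s,t\notin\{0,1\}$, Step 1 also gives
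$$g_{s,t}=\alpha\Phi_t-\beta\Phi_s=\alpha'(\Phi_t-\Phi_1)-\beta'(\Phi_s-\Phi_1)$$
with positive coefficients. By Step 2, all four coefficients are equal. Hence $\Phi_t-\Phi_s=\kappa(s,t)g_{s,t}$ for all $s\ne t$, with $\kappa$ positive and symmetric, and
$$\kappa(r,s)g_{r,s}+\kappa(s,t)g_{s,t}+\kappa(t,r)g_{t,r}=0.\tag{5}$$

*Step 4: the exponent.* By Step 1, (5) determines $\kappa$ up to one global factor. So every affine bijection of $\mathbb R$ multiplies $\kappa$ by a positive constant. This constant is $1$ for reflections, which are involutions, and hence for translations. Thus $\kappa(s,t)=f(|s-t|)$, where $f(1)=1$ and $f(uv)=f(u)f(v)$. Put $f(0)=0$.

Evaluating (5) for the triple $(y,0,1)$ at $y$ gives $h(y)=f(|y-1|)-f(|y|)$, which also holds for $y=0,1$. For $y>0$, multiplicativity now yields
$$f(y)=\frac{1-h(y)}{1-h(1/y)}.$$
So $f$ is continuous on $(0,\infty)$, and $f(y)=y^p$ for some real $p$. Continuity of $h$ at $0$ gives $p>0$. The inequality $h(2)>-1$ gives $p<1$. ∎

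### 5.3 Many Candidates When $p<1$

**Lemma 10.** *Every $x\in F(P)$ minimizes the $\ell_p$ loss $L_P$.*

**Proof of Lemma 10:** Let $L_{P,e}(u)$ be the loss of the judgments on the pair $e$ at margin $u$. For distinct outcomes $x,z$, consider a nonzero vector $c\ge0$ indexed by the pairs with $x_e\ne z_e$. Call it *valid for $(x,z)$* if
$$\Delta(P)=\sum_ec_e\big(L_{P,e}(z_e)-L_{P,e}(x_e)\big)$$
is nonnegative whenever $x\in F(P)$, and nonpositive whenever $z\in F(P)$.

Valid vectors exist. To see this, take $g$ from Lemma 6. On a pair with $x_e\ne z_e$, it has the required form by Lemmas 7 and 9. On a pair with $x_e=z_e$, it vanishes on $\delta_{x_e}$ and on every $\delta_{x_e}+\delta_y$, so it is zero. By handicap invariance, it now suffices to find a constant valid vector for each $(0,z)$.

Suppose first that $z$ is constant on $A\setminus\{a\}$ for some $a$. Averaging a valid vector over the permutations that fix $a$ gives a constant one.

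Otherwise, fix a valid $c$ for $(0,z)$, and fix any $a\in A$. Choose $d>\max z-\min z$, and put
$$z'=d\mathbf 1_{\{a\}},\qquad Y_e=\{0,z_e,z'_e\}.$$
Let $T$ be the profile that places $T_{Y_e}$ on each pair $e$. By reinforcement, $F(T)=\{x:x_e\in Y_e\text{ for all }e\}$.

*Step 1: $F(T)=\{0,z,z'\}$.* Let $x\in F(T)$. Any two candidates in $A\setminus\{a\}$ agree in $x$ or agree in $x-z$. If two equivalence relations cover all pairs, one of them has a single class. So we may assume that $x=0$ or $x=z$ on $A\setminus\{a\}$.

In the first case, $x_a\in\{0,d,z_a-z_b\}$ for all $b\ne a$. Since $z_b$ takes at least two values, $x_a\in\{0,d\}$. In the second case, $x_a\in\{z_b,z_b+d,z_a\}$ for all $b\ne a$, and the choice of $d$ forces $x_a=z_a$.

*Step 2: the tie is stable.* Let $Q$ be a signed profile supported on the judgments of $T$. We claim that $F(T+\lambda Q)\subseteq F(T)$ for small $\lambda>0$. Otherwise, by (B), there are $\lambda_k\to0$ and $x^k\in F(T+\lambda_kQ)\setminus F(T)$ converging to some $x\in F(T)$.

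On each pair, the judgment with value $x_e$ has weight bounded below. Moving the margin from $x_e$ by a small amount $u\neq0$ raises its loss by $\Omega(|u|^p)$ and changes the other losses by $O(|u|)$. Since $p<1$, for large $k$ the outcome $x$ has strictly smaller loss than $x^k$ on every pair where they differ. This contradicts the existence of a valid vector for $(x^k,x)$.

*Step 3: equal weights.* Let $\Delta_1$ be the functional of $c$. Let $\Delta_2$ be that of any valid vector for $(z,z')$. Let $\Delta_3$ be that of the all-ones vector for $(z',0)$, which is valid by the first case. All three vanish on $T$. By Step 2, they are never all negative on $Q$. By separation in $\mathbb R^3$, there is a nonzero $\alpha\ge0$ with $\sum_i\alpha_i\Delta_i(Q)=0$ for all such $Q$.

When $|Y_e|\in\{2,3\}$, the matrix $(|u-y|^p)_{u,y\in Y_e}$ is nonsingular. So we can prescribe the values of $L_{Q,e}$ on $Y_e$ freely. In particular, $\Delta_2$ is not identically zero.

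Let $e=(a,b)$ with $z_a\ne z_b$. Take $Q$ on $e$ with $L_{Q,e}(0)=1$ and $L_{Q,e}(z_e)=L_{Q,e}(d)=0$. This gives $\alpha_1c_e=\alpha_3$. If $\alpha_1=0$, then $\alpha_3=0$ and $\Delta_2\equiv0$, which is impossible. So $c_e=\alpha_3/\alpha_1$ does not depend on $b$.

Since $a$ was arbitrary, $c$ agrees on any two of its pairs that share a candidate. These pairs form a complete multipartite graph, which is connected. Hence $c$ is constant. ∎

## 6 Related Work

**Reinforcement in voting.** Separating the cones of profiles that choose two outcomes is the method of Smith (1973) and Young (1975). Myerson (1995) and Pivato (2013) extend it to abstract ballots, and obtain scoring rules under strong neutrality assumptions. Our symmetries are weaker, since they preserve the linear structure of the outcome space. Conitzer and Sandholm (2005) and Conitzer et al. (2009) study how reinforcement relates to maximum likelihood estimation of rankings. Theorems 1 and 2 address the corresponding question for quantitative judgments.

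**Pairwise comparison matrices.** Fichtner (1984) and Csató (2019) characterize logarithmic least squares for complete comparison matrices, which corresponds to $p=2$. After taking logarithms, scale invariance is Fichtner's power invariance. Likewise, handicap invariance is the independence of choice of units of Conitzer et al. (2016).

**Estimation and elicitation.** One-dimensional statistics with convex level sets, or with an internality property, can be represented by estimating equations under suitable regularity conditions (Weber, 2006; Lambert et al., 2008; Barczy and Páles, 2024). Homogeneity then leads to power functions (see Bellini and Bignozzi, 2015). The two-candidate part of Proposition 1 follows this line of argument. Those results concern single-valued statistics and do not cover disconnected sets of outcomes.

**Choice from menus.** Equation (1) is the choice axiom of Arrow (1959). Gilboa and Schmeidler (2003) derive additive representations from reinforcement when a ranking of all outcomes is given and a diversity condition holds. Step 3 of Lemma 9 follows their argument with triples and quadruples. Here neither the ranking nor the diversity is assumed. Building menus with auxiliary candidates borrows the gadget method of constraint satisfaction (Schaefer, 1978).

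## 7 Conclusion

We derived QRJA from axioms on the behavior of a rule, without assuming convexity. With scale invariance, the five consistency axioms leave exactly the $\ell_p$ rules, and Appendix B shows that none of these six axioms is redundant. For general losses, we assumed internality and a tie-breaking extension in place of scale invariance. The extension is not needed for rules that compromise or are scale invariant. We do not know whether it can always be dropped, or whether Theorem 1 holds for a fixed finite set of candidates.

## References

K. J. Arrow. Rational choice functions and orderings. *Economica*, 26, 1959.

M. Barczy and Zs. Páles. Axiomatic characterisation of generalized $\psi$-estimators. arXiv:2409.16240, 2024.

F. Bellini and V. Bignozzi. On elicitable risk measures. *Quantitative Finance*, 15, 2015.

V. Conitzer, M. Brill, and R. Freeman. Crowdsourcing societal tradeoffs. *AAMAS*, 2015.

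V. Conitzer, R. Freeman, M. Brill, and Y. Li. Rules for choosing societal tradeoffs. *AAAI*, 2016.

V. Conitzer, M. Rognlie, and L. Xia. Preference functions that score rankings and maximum likelihood estimation. *IJCAI*, 2009.

V. Conitzer and T. Sandholm. Common voting rules as maximum likelihood estimators. *UAI*, 2005.

L. Csató. A characterization of the Logarithmic Least Squares Method. *European Journal of Operational Research*, 276, 2019.

J. Fichtner. Some thoughts about the mathematics of the Analytic Hierarchy Process. Technical report, Universität der Bundeswehr München, 1984.

I. Gilboa and D. Schmeidler. Inductive inference: An axiomatic approach. *Econometrica*, 71, 2003.

B. Knaster, C. Kuratowski, and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae*, 14, 1929.

N. Lambert, D. M. Pennock, and Y. Shoham. Eliciting properties of probability distributions. *EC*, 2008.

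K. Murota. *Discrete Convex Analysis*. SIAM, 2003.

R. B. Myerson. Axiomatic derivation of scoring rules without the ordering assumption. *Social Choice and Welfare*, 12, 1995.

M. Pivato. Variable-population voting rules. *Journal of Mathematical Economics*, 49, 2013.

T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

J. H. Smith. Aggregation of preferences with variable electorate. *Econometrica*, 41, 1973.

S. Weber. Distribution-invariant risk measures, information, and dynamic consistency. *Mathematical Finance*, 16, 2006.

Y. E. Xu, H. Zhang, Y. Cheng, and V. Conitzer. Aggregating quantitative relative judgments: From social choice to ranking prediction. *NeurIPS*, 2024. arXiv:2410.05550.

H. P. Young. Social choice scoring functions. *SIAM Journal on Applied Mathematics*, 28, 1975.

H. P. Young and A. Levenglick. A consistent extension of Condorcet's election principle. *SIAM Journal on Applied Mathematics*, 35, 1978.

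## A Missing Proofs

### A.1 QRJA Satisfies the Axioms

Extend $\mathrm Q_f$ to lists by minimizing $(L_{G_1},\dots,L_{G_r})$ lexicographically. Consider the graph of judged pairs. We show by induction on $r$ that the set of minimizers is nonempty, closed, and invariant under shifting a component of this graph. We also show that rating differences within a component are bounded on this set.

Let $B$ bound these differences for the first $r-1$ tiers, and also all $|y_i|$ in tier $r$. Take a minimizer for the first $r-1$ tiers, and sort its ratings on a component of the new graph. Suppose two consecutive ratings are more than $B$ apart. No old component straddles this gap, but some judgment of tier $r$ does. Lowering the upper ratings until the gap has length $B$ strictly decreases $L_{G_r}$ and preserves the earlier losses. So the minimization takes place on a set that is compact modulo shifts of components. This completes the induction.

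If two loss vectors have a common lexicographic minimizer, then the minimizers of their sum are exactly their common minimizers. This gives reinforcement. Continuity in the last tier follows by passing to the limit in $L_{P^k}(x^k)\le L_{P^k}(z)$. The remaining axioms, including internality, follow directly from the form of $L_P$ and the strict monotonicity of $f$. ∎

### A.2 Proof of Proposition 1

Since $F$ compromises, every symmetric measure chooses its center.

*Step 1: $M(\nu)$ is an interval.* Let $s,t\in M(\nu)$, and let $\nu'$ be the reflection of $\nu$ about $(s+t)/2$. Then $s\in M(\nu')$, so $(s+t)/2\in M(\nu+\nu')=M(\nu)\cap M(\nu')$. Thus $M(\nu)$ is midpoint convex, and it is closed.

*Step 2: if $s\in M(\nu)$, $t\in M(\mu)$ and $s\le t$, then $M(\nu+\mu)$ meets $[s,t]$.* We may assume $\nu,\mu\ne0$. If the claim fails, then by Step 1 and symmetry we may assume $M(\nu+\mu)\subset(-\infty,s)$. Consider the set of $\lambda\in[0,1]$ for which $M(\lambda\nu+\mu)$ meets $[s,\infty)$, and the set for which it meets $(-\infty,s]$. Both are closed and nonempty, and they cover $[0,1]$. So $s\in M(\lambda\nu+\mu)$ for some $\lambda$. Adding $(1-\lambda)\nu$ gives $s\in M(\nu+\mu)$, a contradiction.

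*Step 3: separation.* Let $\mathcal A=\{\nu:M(\nu)\subset(0,\infty)\}$. Its complement is a convex cone by Step 2. By continuity and local boundedness, $\nu\in\mathcal A$ implies $\nu+\varepsilon\delta_u\in\mathcal A$ for any $u$ and small $\varepsilon$. Suppose that $\nu,\mu\in\mathcal A$ and that $M(\nu+\mu)$ contains some $u\le0$. Then $M(\nu+\varepsilon\delta_u+\mu)=\{u\}$, contrary to Step 2. So $\mathcal A$ is convex too.

On any finite support containing $\pm1$, some $\psi\ne0$ therefore has $\psi[\nu]\ge0$ on $\mathcal A$ and $\psi[\nu]\le0$ off $\mathcal A$. For small $\varepsilon$, we have $\delta_1+\varepsilon\delta_y\in\mathcal A$ and $\delta_{-1}+\varepsilon\delta_y\notin\mathcal A$. So if $\psi(1)$ or $\psi(-1)$ vanished, then $\psi$ would vanish identically. Hence $\psi(1)>0>\psi(-1)$. Adding $\varepsilon\delta_{-1}$ to a member of $\mathcal A$ shows that $\mathcal A=\{\psi[\nu]>0\}$ on this support.

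This description determines $\psi$ once we set $\psi(1)=1$. We therefore obtain a single function on $\mathbb R$ with $\mathcal A=\{\psi[\nu]>0\}$.

*Step 4: the loss.* Put $\psi^+(y)=-\psi(-y)$. Since $F$ compromises, $\psi\le\psi^+$. For $y<y'$ and $m=(y'-y)/2$, the measure $\delta_{y'}+\delta_{-y}+\varepsilon\delta_m$ chooses only $m$, so it lies in $\mathcal A$. Letting $\varepsilon\to0$ gives $\psi^+(y)\le\psi(y')$.

Hence $f(y)=\int_0^y\psi$ is convex and even, and $[\psi(y),\psi^+(y)]\subseteq\partial f(y)$. It is strictly increasing on $[0,\infty)$, because $\psi(y)>0$ for $y>0$. If $0\in M(\nu)$, then neither $\nu$ nor its reflection lies in $\mathcal A$. So $\psi[\nu]\le0\le\psi^+[\nu]$, and $0$ minimizes the loss of $\nu$.

If $F$ is scale invariant, uniqueness of $\psi$ gives $\psi(\lambda y)=\psi(\lambda)\psi(y)$ for $\lambda>0$. Since $\psi$ is nondecreasing, $\psi(y)=y^{p-1}$ on $(0,\infty)$ for some $p\ge1$.

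*Step 5: many candidates.* Let $0\in F(P)$, and let $S$ be a nonempty proper subset of $A$. Let $R$ be the sum of all renamings of $P$ by permutations of $A$ that preserve $S$. Then $0\in F(R)$. On pairs within $S$ or within $A\setminus S$, the profile $R$ is symmetric about $0$. On every pair from $S$ to $A\setminus S$, it is the same positive multiple of the measure $\nu_S$ of all judgments in $P$ that cross this cut.

For $t\in M(\nu_S)$, the part of $R$ on each pair chooses $t\mathbf 1_S$. So $F(R)$ is the intersection of the outcome sets of these parts, and $0\in M(\nu_S)$. By Step 4, the directional derivative $L_P'(0;\mathbf 1_S)$ is nonnegative.

We finish with the usual cut criterion for such functions (see Murota, 2003). Each term of $L_P'(0;z)$ is a linear combination of $(z_a-z_b)^+$ and $(z_b-z_a)^+$. Hence
$$L_P'(0;z)=\int_{\mathbb R}L_P'\big(0;\mathbf 1_{\{a:z_a>u\}}\big)\,du\ge0.$$
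By convexity, $0$ minimizes $L_P$. Handicap invariance and Lemma 1 give $F=\mathrm Q_f$. ∎

## B Independence of the Axioms in Theorem 2

Each rule below satisfies five of the six axioms and is not an $\ell_p$ rule.

| Axiom dropped | Rule |
|---|---|
| Faithfulness | Return all outcomes. |
| Neutrality | Order the candidates, write each judgment with $a<b$, and use squared loss with positive residuals counted twice. |
| Handicap invariance | Minimize $\sum_iw_i\big((x_{a_i}-x_{b_i})^3-y_i^3\big)^2$. |
| Reinforcement | Return the union of the $\ell_2$ and $\ell_4$ outcomes. |
| Continuity | Minimize the $\ell_1$ loss and break ties by the $\ell_2$ loss. |
| Scale invariance | Use $\mathrm Q_f$ with $f(t)=t+t^2$. |
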